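# When Do Learners Need Shaping? A Theory of Nested and Chained Tasks under Subquadratic Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

Trainers teach animals the parts of a task before the whole. Theory shows that this helps particular learning rules, which leaves open whether a better rule would make it unnecessary. We study tasks composed from the decisions of $K$ independent perceptrons with $N$-dimensional Gaussian inputs, noiseless rewards and fixed episode length. We allow every learner that keeps at most $N^{2-\alpha}$ bits between episodes, where $0<\alpha\le 1/2$, $N$ is large and $K\le N^{\alpha/12}$. Pre-training the primitives takes $O(K^3N)$ episodes. Now suppose that the correct response is unbiased and independent of any $\kappa-1$ primitives, with $\kappa$ above a constant. Without shaping, every such learner stays near chance for $N^{\alpha\kappa/64}$ episodes, whatever its computing power. The bound is unconditional, and the memory exponent 2 is sharp. Two dichotomies follow in the same regime. Recursion of a balanced gate requires superpolynomial time without shaping exactly when the gate is correlation-immune. A finite-state chain much longer than $\log N$ does so, along infinitely many lengths, exactly when it fails to forget its middle links.

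## 1. Introduction

Shaping, the practice of rewarding the parts of a behaviour before asking for the whole, is routine in animal training (Skinner, 1938). Lee, Sarao Mannelli and Saxe (2024) gave it a solvable model. Their task blends $K$ high-dimensional perceptrons, the *primitives*, and a policy-gradient student learns it faster when the primitives are taught first. They left sequential chaining and recursive composition open.

A speed-up for one learning rule does not show that shaping is needed. A shortage of data cannot show it either. At fixed episode length, a learner that stores its experience can learn any known composition from a number of episodes linear in the input dimension $N$. A need for shaping must therefore come from some limit on the learner.

We show that a limit on memory is enough, and we locate it. For fixed $K$, the solution takes about $N$ bits to write down and the experience that determines it takes about $N^2$ bits. For suitable tasks, a learner whose memory lies between these scales can represent the behaviour and acquire it quickly through shaping. No learning rule lets it acquire the behaviour quickly without shaping.

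### Main contributions

These statements assume independent primitives, Gaussian inputs, fixed episode length and target error, large $N$, and $K\le N^{\alpha/12}$.

- We prove a lower bound for all learners with $N^{2-\alpha}$ bits of memory. If the composition has no Fourier weight below a sufficiently large degree $\kappa$, vanilla training takes at least $N^{\alpha\kappa/64}$ episodes (Theorem 3 and Corollary 4).
- Either shaping or memory removes the obstacle. Pre-training takes $O(K^3N)$ episodes, and vanilla training takes $O(KN\log 2K)$ episodes with $O(K^2N^2\log^2N)$ bits.
- We determine which balanced gates need shaping when composed recursively, with the exponent of the learning time up to a constant factor (Theorem 5).
- We determine which finite-state chains need shaping (Theorem 6).

### Related Work

The **teacher–student model** of reward learning is due to Patel et al. (2023). Lee et al. (2024) and Patel et al. (2026) study its linear compositions under gradient rules. Our simplest hard task is the tree parity machine (Hansel et al., 1992). Orders of correlation are known to control the learning time of gradient, statistical-query and low-degree methods (Ben Arous et al., 2021; Abbe et al., 2023a; Damian et al., 2025). Our upper bound for trees uses the staircase idea from that literature.

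Provable benefits of **curricula** are known for parities (Cornacchia & Mossel, 2023; Abbe et al., 2023b), composed permutations (Wang et al., 2025) and semiautomata (Rajaraman et al., 2026). Barzilai et al. (2026) give a criterion for when reinforcement learning from verifiable rewards finds a composition. Our lower bound restricts only memory, and our dichotomies cover every balanced gate and every finite automaton.

The study of **memory–sample tradeoffs** includes Raz's (2016) theorem on parities and the extractor method of Garg, Raz and Tal (2018). For fixed $K$, that method reaches only memory linear in $N$ here. Teachers and inputs tilted by order $N^{-1/4}$ towards one direction form sets of measure $e^{-O(\sqrt N)}$ on which the response is biased, and the method's bound is the product of the two exponents. Sharan, Sidford and Valiant (2019) reach quadratic memory for Gaussian regression, with a sample overhead doubly logarithmic in the precision. Dudeja and Hsu (2024) treat tensor problems at low signal-to-noise ratio. We know of no earlier superpolynomial bound at nearly quadratic memory for a noiseless perceptron network with Gaussian inputs.

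Our proof borrows three ideas. Raz (2016) approximates posteriors by mixtures of simple ones. Splitting a source into fixed and spread coordinates comes from Unruh (2007) and Göös et al. (2016). Bounding a product over a subspace by the Brascamp–Lieb inequality follows Ball (1989).

## 2. Nested and Chained Compositions

**Primitives.** The teachers $W_1,\dots,W_K$ are independent standard Gaussian vectors in $\mathbb R^N$. Each trial presents fresh independent inputs $x_1,\dots,x_K\sim\mathcal N(0,\mathbb I_N)$. Primitive $k$ makes the decision $s_k=\operatorname{sgn}(W_k\cdot x_k)$, so $s$ is uniform on $\{\pm1\}^K$.

**Compositional tasks.** A task is a rule $f:\{\pm1\}^K\to\{\pm1\}$, and the correct response is $y=f(s)$. Lee et al. combine the primitives before taking signs, whereas we combine their decisions. The learner knows $f$ but not the teachers. We consider two families.

- A *recursive task* places a gate $g:\{\pm1\}^b\to\{\pm1\}$ at every internal node of the complete $b$-ary tree of depth $d$. The $K=b^d$ leaves carry the decisions and the root gives the response.
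- A *chained task* feeds $s_1,\dots,s_K$ in order to a deterministic finite automaton. The response is a fixed $\pm1$ function of the final state.

**Episodes and curricula.** An episode consists of $T$ trials of one task. The reward is $r=1$ if all $T$ responses are correct, and $r=0$ otherwise. A curriculum selects each episode's task from a *menu* that contains the target. In *vanilla training* the menu contains only the target. In *primitives pre-training* it also contains the tasks $f(s)=s_k$. The *error* is the probability of a wrong response on a fresh target trial, averaged over teachers and training.

**Memory.** An $M$-bit learner is in one of $2^M$ states between episodes. Its responses and updates may be randomised and may depend arbitrarily on time. Within an episode it has unlimited memory and computation. The next task may be any randomised function of the time and the state, so a trainer's records count towards $M$. This covers any architecture and optimiser whose weights and replay buffer fit in $M$ bits.

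**Notation.** Write $\hat f(S)=\mathbb E[f(s)\prod_{k\in S}s_k]$. The *order* of $f$ is the least $|S|$ with $\hat f(S)\ne0$. Order at least $\kappa\ge1$ means that the response is unbiased and independent of any $\kappa-1$ decisions. The *noise stability* of a real function $h$ is
$$\operatorname{Stab}_t[h]=\sum_S \hat h(S)^2t^{|S|}$$
(O'Donnell, 2014).

Except in Theorem 3, which has its own hypotheses, we fix $T$, a target error $\epsilon\in(0,1/4)$ and $\alpha\in(0,1/2]$. We take $N$ sufficiently large and $K\le N^{\alpha/12}$. A *bounded learner* has at most $N^{2-\alpha}$ bits. Constants may depend on $T,\epsilon,\alpha$ and the gate or automaton, but not on $K$, $d$ or $N$.

## 3. Learning Times in Different Curricula

### 3.1 Primitives Pre-training

**Proposition 1.** *For every target $f$, primitives pre-training reaches error $\epsilon$ in $O(K^3N)$ episodes with $O(KN\log N)$ bits.*

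The learner responds at random and accumulates the product of reward, response and input. This is a reward-modulated Hebbian update of the kind used by Lee et al. The proof is in Appendix A.

### 3.2 Vanilla Training

*Quadratic memory makes shaping unnecessary.* A learner can store rewarded trials and search for a teacher that fits them. We make no claim about the computational cost of this search.

**Proposition 2.** *For every target $f$, vanilla training reaches error $\epsilon$ in $O(KN\log 2K)$ episodes with $O(K^2N^2\log^2N)$ bits.*

*Subquadratic memory.* To cover incomplete shaping as well, we allow a general menu and give the learner the teachers in a set $A\subset[K]$ at no cost in memory. Take a task $f$ on the menu, a value $a$ of $s_A$, and a response $y$ with $p=\mathbb P(f=y\mid s_A=a)>0$. The corresponding *residual* is
$$h(s_{A^c})=\frac{\mathbf 1\{f(a,s_{A^c})=y\}}{p}-1 .$$
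Thus $1+h$ is the likelihood ratio that one trial supplies about the remaining decisions. Let $\epsilon_A$ be the least error on the target of a response based on $s_A$ alone.

**Theorem 3.** *For all $T,B\ge1$ there is $c>0$ with the following property. Let $N\ge3$, $0<\rho\le1/2$ and $\delta\ge N^{-K}$. Suppose that the menu has at most $2^K$ tasks and that every residual satisfies*
$$1+h\le B,\qquad \operatorname{Stab}_\rho[h]\le\delta^2,\qquad \operatorname{Stab}_t[h]\le ct^2\quad\text{for }\rho\le t\le 2/\pi. \tag{1}$$
*If*
$$N\le M\le \frac{c\rho^4N^2}{(K\log N)^5}, \tag{2}$$
*then every $M$-bit learner, under every curriculum from the menu, has error at least $\epsilon_A-n\sqrt\delta/c$ after $n\ge N$ episodes. This holds even if the correct response is revealed after each trial.*

**Corollary 4.** *There is a constant $\kappa_0$ such that the following holds for $\kappa\ge\kappa_0$. Suppose that the menu has at most $2^K$ tasks, each of order at least $\kappa+|A|$. Then every bounded learner has error at least $0.49$ after at most $N^{\alpha\kappa/64}$ episodes.*

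*Proof.* Each restriction $f(a,\cdot)$ has order at least $\kappa$. Hence $\epsilon_A=1/2$, $h=\pm f(a,\cdot)$ and $\operatorname{Stab}_t[h]\le t^\kappa$. Conditions (1) and (2) hold with $B=2$, $\rho=N^{-\alpha/8}$ and $\delta=\rho^{\kappa/2}$, once $\kappa_0$ and $N$ are large. Take also $\kappa_0\ge64/\alpha$. A learner can ignore extra episodes, so we may set $n=\lfloor N^{\alpha\kappa/64}\rfloor\ge N$. Then $n\sqrt\delta\le1/N$. ∎

*Why experience fails to accumulate.* The proof of Theorem 3, in Appendices B and C, maintains one invariant. The posterior given the learner's state is close to a mixture of posteriors that are each given by at most $m\ll N$ raw trials.

After $m$ more trials, each list in the mixture has length at most $2m$. The new state is too small to say much about most of their inputs. We show that these poorly remembered trials can be deleted at almost no cost, which restores length $m$. A list this short does not help to predict a new response.

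## 4. Effects of Task Structure

### 4.1 Recursive Composition

A gate is *balanced* if $\mathbb Eg=0$. A balanced gate of order at least two is *correlation-immune* (Siegenthaler, 1984).

**Theorem 5.** *Let $g$ be a balanced gate of order $\mu$ that depends on all of its $b\ge2$ inputs. Consider vanilla training on the recursive task of depth $d$, where $b^d\le N^{\alpha/12}$.*

1. *If $\mu=1$, some bounded learner reaches error $\epsilon$ in $N^C$ episodes, with $C$ independent of $d$.*
2. *If $\mu\ge2$ and $d$ exceeds a constant, every bounded learner has error at least $0.49$ after $N^{\alpha\mu^d/64}$ episodes. Some bounded learner reaches error $\epsilon$ in $N^{C\mu^d}$ episodes.*

The first case contains weighted majorities and the context switch, in which one input selects which of two others to follow. The second contains the same–different comparison $g(z_1,z_2)=z_1z_2$. For that gate the optimal vanilla time is $N^{\Theta(K)}$, while pre-training takes $O(K^3N)$ episodes. The proof is in Appendix D.

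### 4.2 Sequential Chaining

Let $\chi_K$ be the probability that the response changes when the decisions with $K/3<k\le2K/3$ are redrawn. Call the automaton *forgetful* if $\chi_K\to0$.

**Theorem 6.** *Fix a finite automaton and consider vanilla training on its chain of length $K\le N^{\alpha/12}$.*

1. *If it is forgetful, some bounded learner reaches error $\epsilon$ in $N^C$ episodes, with $C$ independent of $K$.*
2. *Otherwise $\chi_K$ tends to some $\chi>0$ along an infinite arithmetic progression. For $K$ in that progression, every bounded learner has error at least $\chi/2-Cne^{-cK}$ after $n\ge N$ episodes.*

In the second case, chains with $K/\log N\to\infty$ need $e^{\Omega(K)}$ episodes to reach error $\chi/4$. Following the most recent decisive cue is forgetful. Counting cues modulo three is not. The proof is in Appendix E.

## 5. When Do Animals Need Shaping?

In this model, shaping substitutes for a detailed record of experience. A trial of a high-order task is informative, but its value depends on remembering its inputs closely until many other trials have arrived. Shaping supplies trials whose information can be added to the weights at once.

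Depth and length alone do not determine the need for shaping. For recursion, what matters is whether any single part predicts the whole. For chains, it is whether intermediate decisions are eventually forgotten. This suggests comparing animals on tasks with the same primitives and depth but different gates.

The lower bound also constrains the design of protocols. For a correlation-immune gate, the subtask computed at height $j$ has order $\mu^j$. For large $j$, Corollary 4 shows that a curriculum using only subtasks of height at least $j$ takes $N^{\Omega(\mu^j)}$ episodes, however they are scheduled. This remains true if any $\mu^j/2$ primitives are already known.

## 6. Discussion

For independent perceptron primitives with Gaussian inputs, shaping can be necessary for every learner with memory $N^{2-\alpha}$. The need disappears at roughly quadratic memory.

The results have limits. We have not optimised the constant 64, and the lower bound says nothing useful about tasks of small order. Memory is counted in bits, so weights of infinite precision are excluded. Theorem 5 does not cover unbalanced gates. Correlated primitives, shared inputs, and the exact tradeoff between memory and time remain open.

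## Appendix A. The Learning Rules

In all upper bounds, the learner trains with uniformly random responses $a_1,\dots,a_T$. An episode is then rewarded with probability $2^{-T}$, independently of its inputs. Rewarded episodes therefore supply independent labelled trials. We use only the first trial of each episode. The variable $\tilde y=2^Tra_1$ satisfies $\mathbb E[\tilde y\mid x]=y$ and $\mathbb E[\tilde y^2\mid x]=2^T$.

**Lemma 7.** *Fix the teachers. Let $\phi$ be a $\pm1$ function of the inputs other than $x_k$, available to the learner, with $\beta=\mathbb E[y\phi s_k]\neq0$. From $n\ge2$ episodes and $O(N\log n)$ additional bits, the learner obtains a perceptron whose expected disagreement with $\operatorname{sgn}(\beta)s_k$ is at most $2|\beta|^{-1}\sqrt{2^TN/n}$.*

*Proof.* Average $\tilde y\phi x_k$ over the episodes. Write $y=u+u's_k$, with $u,u'$ independent of $x_k$. The mean of the average is then $\sqrt{2/\pi}\,\beta W_k/|W_k|$, and its root mean square error is at most $\sqrt{2^TN/n}$. Clipping and rounding each input coordinate to $O(\log n)$ bits adds at most half this amount. Finally, the perceptrons with weights $w$ and $w+e$ disagree with probability $\angle(w,w+e)/\pi\le|e|/|w|$. ∎

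*Proof of Proposition 1.* Apply Lemma 7 to each task $s_k$, with $\phi=\beta=1$ and $n=\lceil2^{T+2}K^2N/\epsilon^2\rceil$. Apply $f$ to the estimated decisions and use a union bound. ∎

*Proof of Proposition 2.* On $n\ge N$ points, the possible teachers produce at most $(en/N)^{KN}$ response patterns. The class therefore has VC dimension $O(KN\log2K)$. Store $O(KN\log 2K)$ rewarded trials with $O(\log N)$ bits per coordinate. Choose the precision so that rounding changes each true decision with probability $O(N^{-10})$. With probability $1-o(1)$, no stored or test decision changes. By the VC bound for consistent hypotheses (Blumer et al., 1989), any teacher that fits the stored trials then has error at most $\epsilon/2$ on rounded inputs, except with probability $\epsilon/4$. ∎

We will also use the weak proxies $\sigma_j=\operatorname{sgn}(x_{j,1})$, which read one input coordinate. Their correlations with the decisions are
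$$m_j=\mathbb E[\sigma_js_j]=\tfrac2\pi\arcsin(W_{j,1}/|W_j|).$$
Since $K\le N$, all $|m_j|$ are at least $N^{-2}$ with probability $1-O(N^{-1/2})$. The remaining upper bounds work on this event. For $k\in S$, the choice $\phi=\prod_{j\in S\setminus\{k\}}\sigma_j$ gives
$$|\beta|=|\hat f(S)|\prod_{j\in S\setminus\{k\}}|m_j|\ge|\hat f(S)|\,N^{-2|S|}. \tag{3}$$

## Appendix B. Decorrelation of Trials

Put $\Lambda=K\log N$. By adding dummy primitives, we regard each residual as a function of $K$ hidden decisions.

A *list* $L$ is a sequence of $\ell$ trials. Trial $i$ consists of unit vectors $x_{i1},\dots,x_{iK}$ and a residual $h_i$ satisfying (1). For independent standard Gaussian vectors $w=(w_1,\dots,w_K)$, set
$$\Pi_L(w)=\prod_{i\in L}\Big(1+h_i\big(\operatorname{sgn}(w_1\cdot x_{i1}),\dots,\operatorname{sgn}(w_K\cdot x_{iK})\big)\Big),\qquad Z(L)=\mathbb E_w\Pi_L(w).$$
Write the Gram matrix of $(x_{ik})_{i\in L}$ as $\mathbb I+\Delta_k$. The list is *good* if, for every $k$, we have $\Delta_k\preceq2\mathbb I$ and each row of $\Delta_k$ has Euclidean norm at most $\eta$.

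**Lemma 8.** *Let $c$ in (1) be small enough and $C_1$ large enough, depending only on $B$. If $1/N\le\eta\le\rho/(C_1\Lambda)$, every good list satisfies $|Z(L)-1|\le e^{3\ell\delta}-1$.*

The Gram matrices may be singular. We need this generality because a learner can remember a sum of many inputs without remembering any one of them.

We use the following Gaussian Brascamp–Lieb inequality (Chen et al., 2015, Theorem 1). Let $X_1,\dots,X_\ell$ be jointly centred Gaussian vectors, each with covariance $\sigma\mathbb I_K$, and with joint covariance at most $p\sigma\mathbb I$. Then, for nonnegative measurable $F_i$,
$$\mathbb E\prod_iF_i(X_i)\le\prod_i\big(\mathbb EF_i(X_i)^p\big)^{1/p}. \tag{4}$$

*Proof of Lemma 8.* Gaussian orthant probabilities are continuous in the correlation matrix, so we may assume $\mathbb I+\Delta_k\succ0$. Put $\sigma=2\eta$ and $p=1/\sigma$.

**Splitting the covariance.** We claim that each $\Delta=\Delta_k$ can be written as $\mathsf P-\mathsf Q$, where
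$$0\preceq\mathsf P\preceq3\mathbb I,\qquad0\preceq\mathsf Q\prec\mathbb I,\qquad\mathsf P_{ii}=\mathsf Q_{ii}=\sigma.$$
The negative part $\Delta^-$ satisfies $0\preceq\Delta^-\prec\mathbb I$ and $\Delta^-_{ii}\le\sqrt{(\Delta^2)_{ii}}\le\eta$. Let $\mathsf R=(\mathbb I-\Delta^-)^{1/2}$ and $\mathsf H_{ij}=\mathsf R_{ij}^2$. Since $\mathsf R\succeq\mathbb I-\Delta^-$, we have $\mathsf H_{ii}\ge1-2\eta$. The row sums of $\mathsf H$ are at most one, so $\|\mathsf H-\mathbb I\|_{\infty\to\infty}\le4\eta$.

Consider the equations $(\mathsf H\theta)_i=\sigma-\Delta^-_{ii}$, whose right sides lie in $[\eta,2\eta]$. For $\eta\le1/12$, the Neumann series gives a solution with all $\theta_i\in[0,3\eta]$. Set
$$\mathsf Q=\Delta^-+\mathsf R\operatorname{diag}(\theta)\mathsf R,\qquad\mathsf P=\Delta+\mathsf Q.$$
Then $\mathbb I-\mathsf Q=\mathsf R\operatorname{diag}(1-\theta)\mathsf R\succ0$. The other properties follow because $\Delta\preceq2\mathbb I$ and $\Delta_{ii}=0$.

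**A complex representation.** Let $\gamma$ be the standard Gaussian density, extended analytically. For $\zeta\in\mathbb C^K$, define
$$\tilde h(\zeta)=\int_{\mathbb R^K} h(\operatorname{sgn}z)\,\gamma(z-\zeta)\,dz=\sum_S\hat h(S)\prod_{k\in S}\varphi(\zeta_k),\qquad\varphi(z)=\sqrt{2/\pi}\int_0^ze^{-t^2/2}dt.$$
Take independent vectors $(u_{ik})_i\sim\mathcal N(0,\mathsf P_k)$ and $(v_{ik})_i\sim\mathcal N(0,\mathsf Q_k)$ for $k\le K$.

For each $k$, the function $z\mapsto\mathbb E\gamma(z-u-\mathrm iv)$ on $\mathbb R^\ell$ has Fourier transform $\exp(-\xi^\top(\mathbb I+\mathsf P_k-\mathsf Q_k)\xi/2)$. It is therefore the density of the fields $(w_k\cdot x_{ik})_i$. Fubini's theorem applies because $|\gamma(z-u-\mathrm iv)|=\gamma(z-u)e^{|v|^2/2}$ and $\mathsf Q_k\prec\mathbb I$.

Writing $u_i=(u_{ik})_k$ and $v_i=(v_{ik})_k$, we obtain $Z(L)=\mathbb E\prod_i(1+\tilde h_i(u_i+\mathrm iv_i))$. Hence
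$$|Z(L)-1|\le\mathbb E\prod_i\big(1+|\tilde h_i(u_i+\mathrm iv_i)|\big)-1. \tag{5}$$

**Bounds on one factor.** Cauchy–Schwarz and a comparison of power series give
$$|\varphi(z)|^2\le\frac2\pi|z|\int_0^{|z|}e^{t^2}dt\le\frac2\pi\big(e^{|z|^2}-1\big).$$
Cauchy–Schwarz also gives $|\tilde h(\zeta)|^2\le\operatorname{Stab}_t[h]\prod_k(1+|\varphi(\zeta_k)|^2/t)$. Consequently,
$$|\tilde h(\zeta)|\le2\sqrt{\operatorname{Stab}_t[h]}\quad\text{if }|\zeta|^2\le t\le1,\qquad\quad|\tilde h(\zeta)|\le\sqrt c\,e^{|\zeta|^2/2}\quad\text{for all }\zeta. \tag{6}$$
The second bound uses $t=2/\pi$ and (1).

Now write $\zeta=u+\mathrm iv$ with $u,v\in\mathbb R^K$. We have
$$e^{-|v|^2/2}\,\tilde h(\zeta)=\int h(\operatorname{sgn}(z+u))\,\gamma(z)\,e^{\mathrm iz\cdot v}dz. \tag{7}$$
This has modulus at most $B$. By Plancherel's theorem, its squared $L^2(dv)$ norm is at most $B^2\pi^{K/2}$. Define
$$\Psi(u,v)=\big(1+|\tilde h(\zeta)|\big)\,e^{-|v|^2/2-|u|^2/12}.$$
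Then $\int\Psi^2dv\le(1+B)^2\pi^{K/2}$ for every $u$. Moreover, $\Psi\le e^{-\rho/24}$ whenever $t=|\zeta|^2\ge\rho$, provided $c$ is small. There are two cases.

- If $t\le2/\pi$, then (1) and (6) give $|\tilde h|\le2\sqrt c\,t\le t/24$. Thus $\Psi\le e^{t/24-t/12}\le e^{-\rho/24}$.
- If $t>2/\pi$, take the geometric mean of the second bound in (6) and the bound $|\tilde h|\le Be^{|v|^2/2}$ from (7), with weights $1/6$ and $5/6$. This gives $\Psi\le e^{-1/(6\pi)}+c^{1/12}B^{5/6}\le e^{-1/24}$.

**Integration.** For $v\sim\mathcal N(0,\sigma\mathbb I_K)$, put $F_i(u)^p=\mathbb E_v(1+|\tilde h_i(u+\mathrm iv)|)^p$. On $|\zeta|^2\le\rho$, the integrand is at most $(1+2\delta)^p$ by (6). On the complement, use $p\sigma=1$ and $\Psi^p\le e^{-(p-2)\rho/24}\Psi^2$. This gives
$$F_i(u)^p\le(1+2\delta)^p+(1+B)^2(2\sigma)^{-K/2}e^{-(p-2)\rho/24}\,e^{p|u|^2/12}.$$
For $u\sim\mathcal N(0,\sigma\mathbb I_K)$ we have $\mathbb Ee^{p|u|^2/4}=2^{K/2}$. Minkowski's inequality in $L^3$ yields
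$$\big(\mathbb EF_i(u)^{3p}\big)^{1/3}\le(1+2\delta)^p+(1+B)^2\sigma^{-K/2}e^{-(p-2)\rho/24}.$$
Since $\sigma\ge1/N$ and $p\rho\ge C_1\Lambda/2$, the last term is at most $N^{-K}\le\delta$ for large $C_1$. Thus $(\mathbb EF_i^{3p})^{1/(3p)}\le e^{3\delta}$.

Apply (4) to the expectation in (5), first in the $v_i$ with exponent $p$, then in the $u_i$ with exponent $3p$. The expectation is at most $e^{3\ell\delta}$. ∎

## Appendix C. Proof of Theorem 3

**Parameters.** We may assume $\delta\le1$ and $n\le N^K$, since otherwise the claim is trivial. Append one test episode on the target, after which the learner records only whether its first response was wrong. There are $n'=(n+1)T$ trials in all, and $\log(n'+1)=O(\Lambda)$.

Set
$$\eta=\frac{\rho}{C_1\Lambda},\qquad\lambda=\frac{\eta^2N}{C_2},$$
and let $m$ be the largest multiple of $T$ not exceeding $\lambda/(C_3\Lambda)$. We choose $C_2$ large, then $C_3$ large, then $c$ small. By (2),
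$$\eta\ge1/N,\qquad T\le m\le N,\qquad M\le m\lambda/4.$$
We may also assume $12m\delta\le1$, since otherwise $n\sqrt\delta>1/12$.

**The null experiment.** Fix the given teachers $W_A$, and reveal the correct response after every trial. In the *null experiment*, the response declared correct is $f(s_A,s')$, where $s'$ is fresh and uniform on each trial. The test error there is at least $\epsilon_A$. Below, $\mathbb P$ and $\mathbb E$ refer to this experiment.

Trial $i$ has a *tag* $(f,s_A,y)$, which determines its residual and takes at most $2^{2K+1}$ values. Let $x_i$ denote its tuple of normalised hidden inputs. The $x_i$ are independent and uniform on a product of spheres. For hidden teachers $w$, the likelihood ratio of a block $L$ of consecutive episodes, true against null, is $\Pi_L(w)$. The probabilities of the learner's choices, including its choices of task, cancel in this ratio.

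**The invariant.** Divide the trials into blocks of $m$, the last possibly shorter. Let $V_j$ be the state after block $j$, and let $P_j(v\mid w)$ be its true law. We construct sets $L_j$ of at most $m$ trial indices, each determined by the null experiment up to block $j$, starting from $L_0=\varnothing$. Define
$$Q_j(v\mid w)=\mathbb E\big[\mathbf 1\{V_j=v\}\,\Pi_{L_j}(w)\big],\qquad\|Q\|=\mathbb E_w\sum_v|Q(v\mid w)|.$$
We will prove that
$$\|P_j-Q_j\|\le20j\sqrt{m\delta}. \tag{8}$$

Let $L$ be the union of $L_j$ and the next block, so $|L|\le2m$. Given $V_j$, the next block is independent of the past. Applying the true transition kernel to $Q_j$ therefore gives
$$Q^+(v\mid w)=\mathbb E\big[\mathbf 1\{V_{j+1}=v\}\,\Pi_L(w)\big].$$
Markov kernels contract $\ell^1$, so $\|P_{j+1}-Q^+\|\le\|P_j-Q_j\|$. It remains to shorten $L$.

**Choosing the remembered trials.** Let $U$ consist of $V_{j+1}$, the index set $L$ and the tags of its trials. It takes at most $e^{M+O(m\Lambda)}\le e^{m\lambda/2}$ values. Call a value *rare* if its probability is below $e^{-m\lambda}$. Rare values have total probability at most $e^{-\lambda/2}$, and for them we set $I=\varnothing$.

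Condition on any other value of $U$. The index set is now fixed, so $x_L$ has density at most $e^{m\lambda}$ with respect to the uniform law. Let $p_S$ be the marginal density of $x_S$, with $p_\varnothing=1$. By a fixed rule, choose a largest set $I\subseteq L$ such that
$$p_I(x_I)\ge e^{\lambda|I|}.$$
Then $|I|\le m$ almost surely. By maximality,
$$p_{I\cup\{i\}}(x_I,x_i)/p_I(x_I)<e^\lambda\qquad\text{for all }i\in L\setminus I. \tag{9}$$
Set $L_{j+1}=I$, $J=L\setminus I$ and $\mathcal G=\sigma(U,I,x_I)$.

For each fixed $S\subseteq L$, let $\pi_S=\mathbb P(I=S\mid U,x_S)$. Summing over the at most $4^m$ sets $S$ gives $\mathbb P(\pi_I<e^{-\lambda})\le4^me^{-\lambda}$. If $U$ is not rare and $i\in L\setminus S$, then (9) gives, for every measurable set $E$,
$$\mathbb P(x_i\in E,\ I=S\mid U,x_S)\le e^\lambda\operatorname{Unif}(E).$$
Thus, outside a $\mathcal G$-measurable event of probability at most $e^{-\lambda/2}+4^me^{-\lambda}$,
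$$\text{each }x_i\text{ with }i\in J\text{ has density at most }e^{2\lambda}\text{ given }\mathcal G. \tag{10}$$

**Two copies form a good list.** Let $J'$ be a conditionally independent copy of the trials in $J$, given $\mathcal G$. We use two standard consequences of concentration on the sphere (Vershynin, 2012). For an absolute constant $c_0>0$, each of the following events has probability at most $2e^{O(m)-c_0\eta^2N}$:

- the Gram matrix of at most $2m$ independent uniform unit vectors differs from $\mathbb I$ by more than $\eta/2$ in operator norm;
- a uniform unit vector has a projection longer than $\eta/4$ on a fixed subspace of dimension at most $2m$.

Choose $C_2$ so that $c_0\eta^2N\ge5\lambda$. Apply the first bound to all $K$ primitives and all sets of at most $2m$ trial indices, of which there are $e^{O(m\Lambda)}$. This controls the Gram matrices of $I\cup J$. It also controls those of $I\cup J'$, which has the same law.

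Next condition on $\mathcal G$ and on one of the two copies. By (10) and the second bound, each vector of the other copy has projection at most $\eta/4$ on the span of the conditioned copy, for the same primitive. The failure probability per vector is at most $2e^{O(m)-3\lambda}$.

On all these events, each row of each $\Delta_k$ for the list $I\cup J\cup J'$ has norm at most $\eta$. Each Gram matrix of this list has norm at most $2(1+\eta/2)\le3$. So the list and its sublists are good, except with probability at most $e^{-\lambda/3}$ when $C_3$ is large.

For any list of length at most $4m$, we have $0\le Z\le B^{4m}$. Also $B^{4m}e^{-\lambda/3}\le N^{-K}\le\delta$. Lemma 8 therefore gives
$$\mathbb E|Z-1|\le e^{12m\delta}-1+\delta\le25m\delta \tag{11}$$
for each of the lists $I$, $I\cup J$ and $I\cup J\cup J'$.

**Deleting the other trials.** Put $G(w)=\mathbb E[\Pi_J(w)\mid\mathcal G]$. Both $V_{j+1}$ and $\Pi_I$ are $\mathcal G$-measurable, so
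$$\|Q^+-Q_{j+1}\|\le\mathbb E\,\mathbb E_w\big[\Pi_I|G-1|\big].$$
Since $G^2=\mathbb E[\Pi_J\Pi_{J'}\mid\mathcal G]$, equation (11) gives
$$\mathbb E\,\mathbb E_w\big[\Pi_I(G-1)^2\big]=\mathbb E\big[Z(I\cup J\cup J')-2Z(I\cup J)+Z(I)\big]\le100m\delta.$$
We have $\Pi_I\ge0$ and $\mathbb EZ(I)\le4$. Cauchy–Schwarz now gives $\|Q^+-Q_{j+1}\|\le20\sqrt{m\delta}$, which proves (8).

**Conclusion.** There are at most $3Tn/m$ blocks. After the last one,
$$\mathbb E_wQ_j(v\mid w)=\mathbb E[\mathbf 1\{V_j=v\}Z(L_j)].$$
By (11), this is within $25m\delta$ of the null law of $V_j$ in $\ell^1$. The true and null test errors thus differ by at most $60Tn\sqrt\delta+25m\delta\le n\sqrt\delta/c$. ∎

## Appendix D. Proof of Theorem 5

Let $z_v$ be the value of node $v$. It is a uniform sign because $g$ is balanced. If $\psi$ is a mean-zero function of the inputs below $v$, then $\mathbb E[\psi\mid z_v]=\mathbb E[\psi z_v]z_v$.

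Let $U$ be a nonempty set of nodes with disjoint subtrees, and let $\psi_u$ be a mean-zero function of the inputs below $u$. Induction up the tree gives
$$\mathbb E\Big[y\prod_{u\in U}\psi_u\Big]=\prod_v\hat g(S_v)\prod_{u\in U}\mathbb E[\psi_uz_u]. \tag{12}$$
Here $v$ ranges over the proper ancestors of $U$, and $S_v$ is the set of children of $v$ whose subtrees meet $U$. Every nonzero coefficient of $g$ has modulus at least $2^{-b}$.

### D.1 Correlation-immune gates

Apply (12) to sets of leaves. It shows that the recursive task has order $\mu^d$, so Corollary 4 gives the lower bound.

For the upper bound, fix a leaf $k$. At each ancestor of $k$, choose a set with nonzero coefficient that contains the child leading to $k$. Below each other chosen child, recursively choose sets of size $\mu$ with nonzero coefficients. This produces a set of leaves $S\ni k$ with
$$|S|\le1+(b-1)\sum_{j<d}\mu^j\le b\mu^d.$$
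Every ancestor of $S$ branches, so there are fewer than $|S|$ ancestors and $|\hat f(S)|\ge2^{-b|S|}$.

By (3) and Lemma 7, $N^{C\mu^d}$ episodes estimate every primitive up to sign, with expected disagreement at most $N^{-4}$. Store the estimated decisions and the correct response for $N$ further rewarded trials. Choose a vector of $K$ signs that fits them. With probability $1-o(1)$ the true vector fits. The probability that some vector with error above $\epsilon/2$ fits is at most $2^K(1-\epsilon/2)^N+o(1)=o(1)$. The memory used is $O(K^2N\log N)\le N^{2-\alpha}$.

### D.2 Gates of order one

Relabel the inputs so that $\hat g(\{1\})\ne0$. The learner maintains a set of *resolved* nodes, closed under taking descendants. A resolved leaf has been estimated up to sign. For a resolved internal node $v$, the learner has a formula that computes $\pm z_v$ whenever its leaf estimates are right. We show how to resolve one more node.

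The *left path* from $v$ repeatedly takes child 1. Let $a(v)$ be the number of unresolved nodes on this path, which form an initial segment. Let $r(v)$ be its first resolved node, or its leaf if it has none.

Start at the root with $U=\varnothing$, and walk down as follows.

1. If the current node is a leaf, or all its children are resolved, stop.
2. If child 1 is unresolved, move to it.
3. Otherwise *turn* to a child $i$ with the largest $a(i)$. Choose $S\ni i$ with $\hat g(S)\neq0$, and add $r(j)$ to $U$ for each $j\in S\setminus\{i\}$.

The walk ends at an unresolved node $u$. After a turn to $i$, it visits $a(i)$ nodes before it can turn again. The values $a(i)$ at the turns therefore sum to at most $d$. Each turn contributes at most $(b-1)a(i)$ ancestors off the walk. Hence $U\cup\{u\}$ has at most $bd$ proper ancestors, and all their coefficients in (12) are nonzero.

If some added $r(j)$ is unresolved, the whole left path from $j$ is unresolved. The same then holds for $i$, so the walk goes straight to a leaf. Thus $U$ contains fewer than $b$ unresolved leaves, and it contains none if $u$ is internal.

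Let $\phi$ be the product of the values of the resolved nodes in $U$ and the proxies $\sigma_j$ of its unresolved leaves. By (12) and $2^d\le N$,
$$|\mathbb E[y\phi z_u]|\ge2^{-b^2d}N^{-2b}\ge\beta_0:=N^{-b^2-2b}.$$
We estimate every leaf with disagreement at most $\beta_0/N^2$. Using estimates in place of true values then changes any correlation by at most $2\beta_0/N$.

If $u$ is a leaf, Lemma 7 and Markov's inequality resolve it to this accuracy in $N^C$ episodes, with failure probability at most $N^{-2}$.

If $u$ is internal, the learner knows the vector $z$ of its children's values up to an unknown sign pattern $\tau^*$. For each $\tau\in\{\pm1\}^b$, it estimates $\mathbb E[y\phi\,g(\tau\tau^*z)]$ to within $O(\beta_0/N)$, again in $N^C$ episodes with failure probability at most $N^{-2}$. By (12), this correlation equals
$$\mathbb E[y\phi z_u]\;\mathbb E[g(\tau\tau^*z)g(z)].$$
The second factor has modulus one if $g(\tau\tau^*z)\equiv\pm g(z)$, as happens for $\tau=\tau^*$. Otherwise its modulus is at most $1-2^{1-b}$. Choosing the largest estimated modulus therefore resolves $u$.

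Fewer than $2K$ rounds resolve the root, and one more correlation fixes its sign. The memory used is $O(KN\log N)$. ∎

## Appendix E. Proof of Theorem 6

**The spectrum of a chain.** Split $[K]$ into consecutive intervals of lengths $L_1,L_2,L_3$, and call the middle one $J$. Let $P_t$ be the transition matrix of two copies of the automaton driven by uniform signs with correlation $t$. Then
$$\Sigma_t:=\sum_S\hat f(S)^2t^{|S\cap J|}=e^\top P_1^{L_1}P_t^{L_2}P_1^{L_3}\,o,$$
where $e$ marks the initial pair of states and $o$ is the product of the two outputs.

For a finite stochastic matrix, the powers along multiples of a suitable integer converge geometrically. Choose one such integer $D$ for $P_0$, $P_{2/\pi}$, $P_1$ and the transition matrix $P$ of a single copy. Fix the residue of $K$ modulo $D$, and take $L_1,L_2$ divisible by $D$. For $t\in\{0,2/\pi\}$ there are limits $\Sigma_t^\infty$ with
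$$|\Sigma_t-\Sigma_t^\infty|\le Ce^{-c\min(L_1,L_2,L_3)}. \tag{13}$$
Redrawing $s_J$ changes the response with probability $(1-\Sigma_0)/2$, and this probability increases with $J$. Sandwiching the middle third between two admissible intervals gives $\chi_K\to\chi=(1-\Sigma_0^\infty)/2$ along the residue class.

We claim that $\Sigma^\infty_{2/\pi}=\Sigma_0^\infty$. Draw a set $S$ with probability $\hat f(S)^2$. Let $J$ be a union of $R$ consecutive intervals with lengths divisible by $D$, and let all lengths tend to infinity. By (13), the probability that $S$ misses any specified one of these intervals tends to $\Sigma_0^\infty$. So does the probability that it misses all of them. Up to an event of vanishing probability, $S$ therefore either misses $J$ or meets it in at least $R$ points. Hence $0\le\Sigma^\infty_{2/\pi}-\Sigma_0^\infty\le(2/\pi)^R$ for every $R$, which proves the claim.

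**Forgetful chains.** Here $\Sigma_0^\infty=1$ for every residue. By (13), there is a set $E$ of boundedly many primitives at the two ends with $\sum_{S\not\subseteq E}\hat f(S)^2\le\epsilon/4$. For bounded $K$, take $E=[K]$.

Let $E'$ be the union of the sets $S\subseteq E$ with $\hat f(S)^2\ge\epsilon2^{-|E|}/4$. Then $\sum_{S\not\subseteq E'}\hat f(S)^2\le\epsilon/2$, so the best response based on $s_{E'}$ has error at most $\epsilon/2$. By (3) and Lemma 7, $N^C$ episodes estimate these primitives up to sign, with disagreement $o(1)$. For each pattern of the estimated decisions, take a majority vote over $N$ further rewarded trials. The resulting table has error at most $\epsilon/2+o(1)$, and the memory used is $O(N\log N)$.

**Other chains.** Fix a residue with $\chi>0$, and take all three lengths to be $K/3+O(1)$. Give the learner the teachers in $A=[K]\setminus J$. Write $f_a=f(a,\cdot)$ and $\bar f_a=\mathbb Ef_a$. By the claim and (13), for some $c_1>0$,
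$$\mathbb E_a\operatorname{Stab}_{2/\pi}[f_a-\bar f_a]=\Sigma_{2/\pi}-\Sigma_0\le Ce^{-2c_1K}.$$

We have $\bar f_a=(P^{L_2}\psi)(z)$. Here the state $z$ is determined by the first interval, and the $\pm1$ function $\psi$ on states is determined by the last. There are finitely many pairs $(z,\psi)$. So $\bar f_a$ is within $Ce^{-cK}$ of a limit that belongs to a fixed finite set.

Define a task $f'$ by replacing $f_a$ with its more likely value in two cases: when this limit is $\pm1$, and when $\operatorname{Stab}_{2/\pi}[f_a-\bar f_a]>e^{-c_1K}$. By Markov's inequality and geometric convergence, $\mathbb P(f\ne f')\le Ce^{-cK}$.

For large $K$, each residual of $f'$ is either zero or equal to $\pm(f_a-\bar f_a)/(2p)$, with $p\ge1/B$ for a fixed $B$. Theorem 3 therefore applies to $f'$ with $\rho=1/2$ and $\delta^2=B^2e^{-c_1K}$. Its baseline error satisfies
$$\epsilon_A\ge\tfrac14\mathbb E_a(1-\bar f_a^2)-Ce^{-cK}\ge\chi/2-C'e^{-cK}.$$
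Training and testing on $f$ and on $f'$ coincide except with probability at most $(n+1)T\,\mathbb P(f\neq f')$. The stated bound follows for large $K$, and enlarging $C$ covers the remaining values. ∎
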